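# ADAPTIVE STEP ADJUSTMENT WITHOUT DAMPING FOR A STOCHASTIC OPTIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

The step rule of Mirzoakhmedov and Uryas'ev is examined for convex problems on a compactum with bounded quasigradients. For unbiased quasigradients, Cesaro convergence with probability 1 is proved with the damping term omitted, in three cases: non-degenerate noise, a strictly convex function, and a differentiable expectation of independently sampled convex functions. With a Lipschitz gradient and stronger forms of the last two conditions, the error after $N$ iterations is at most of order $N^{-1/2}$ up to logarithms, whereas any fixed damping can make its decay logarithmic. A randomized version attains this rate for every Lipschitz convex function. Counterexamples delimit the results.

This paper concerns the projected stochastic quasigradient method with the step rule

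$$\rho_{s+1}=\rho_s\exp\{a[(\xi^{s+1},x^s-x^{s+1})-\delta\rho_s]\}.$$

Mirzoakhmedov and Uryas'ev /1, Theorem 3/ proved that it converges in the Cesaro sense with probability 1 when the damping $\delta$ is positive and large enough relative to the bias. For $\delta=0$ they treated only exact subgradients of a strongly convex function. The closest later work is /2, 3/, on similar exponential rules; in particular, Ruszczyński and Syski /2/ prove convergence without averaging. These rules also contain terms added to force the step down.

Adjustment by the scalar product alone is now known as hypergradient descent /4, 5/, and an exponential form is tested experimentally in /6/. Recent guarantees under noise rely on further devices. Large batches under a relative noise bound, or variance reduction, are used in /7/. Extra gradient evaluations, a regularizer and a bound on the step are used in /8/, for smooth non-convex problems. We know of no earlier convergence theorem for the above rule with $\delta=0$ and persistent noise.

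We prove such a theorem, in the three cases listed above, for arbitrary $a,\rho_0>0$, with one quasigradient per iteration and no bound on the step (Theorem 2). The same theorem contains Theorem 3 of /1/. Dropping the damping improves the rate on smooth problems from logarithmic (Problem I) to the minimax order up to logarithms (Theorem 3). Programmed steps /9/ and monotone adaptive steps /10/ are known to attain that order; what is new is that the scalar product alone produces it. The compactness and boundedness assumptions of /1/ are kept throughout.

## 1. Informal explanation of why damping can be dropped.

Nothing in this section is used in the proofs. Let $f$ be linear and $\xi^s=\nabla f+e^s$, where $e^s$ is noise. The quantity $w_s=\ln(1/\rho_s)-af(x^s)$ satisfies

$$w_{s+1}-w_s=a\delta\rho_s+a(e^{s+1},x^{s+1}-x^s).$$

If $\delta>0$, the first term dominates and $1/\rho_s$ grows linearly. The method can then travel a distance of only $O(\ln N)$ in $N$ iterations.

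If $\delta=0$, then $w_s$ is a martingale, and the step need not tend to zero. However, the increments of $w_s$ are $O(e^{-w_s})$, so in $N$ iterations it cannot rise much above $\ln N$. A martingale that stays below so low a ceiling cannot fluctuate much. Its fluctuations are proportional to the displacements $x^{s+1}-x^s$, which must therefore be small on average, roughly $N^{-1/2}$. For convex $f$ the increment acquires a non-negative term, and the argument survives.

We thus need a convergence criterion which does not require $\rho_s\to0$.

## 2. A sufficient condition for Cesaro convergence.

Let $f$ be convex and continuous on a convex compactum $X\subset R^n$, with minimum $f^*=f(x^*)$. A subgradient at $x$ is a vector $g$ such that $f(y)\ge f(x)+(g,y-x)$ for all $y\in X$. Fix $x^0\in X$, $\rho_0>0$, $a>0$, $\delta\ge0$, and put

$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\qquad \Delta^s=x^{s+1}-x^s, \tag{2.1}$$

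$$\rho_{s+1}=\rho_s\exp\{-a[(\xi^{s+1},\Delta^s)+\delta\rho_s]\}, \tag{2.2}$$

where $\Pi_X$ is the projection onto $X$. We write $\mathrm M$ for expectation and $\mathrm M_s$ for expectation conditional on the whole history $\mathcal F_s$ up to and including $\xi^s$. Let

$$\xi^s=g^s+b^s+e^s,\qquad \mathrm M_{s-1}e^s=0,$$

where the subgradient $g^s$ at $x^s$ and the bias $b^s$ are $\mathcal F_{s-1}$-measurable. We assume that, almost surely (a.s.),

$$\operatorname{diam}X\le c_1,\qquad \|\xi^s\|\le c_2,\qquad \|g^s\|\le c_2,\qquad \limsup_{s\to\infty}\|b^s\|\le\bar b. \tag{2.3}$$

A sum without limits runs over $s=1,\dots,N$, where $N\ge2$, and $\hat x^N=N^{-1}\sum x^s$. The letters $c,C$ denote positive non-random constants, independent of $s$ and $N$. The symbol $m_N$ denotes a martingale with $m_0=0$ and increments bounded by a non-random constant. All three may change from line to line.

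Azuma's inequality and the Borel–Cantelli lemma give $m_N=O(\sqrt{N\ln N})$ a.s. Markov's inequality at $N=2^j$ and the same lemma give, for random $w_s\ge0$ and $p,q\ge0$,

$$\mathrm M\sum w_s\le CN^p\ln^qN\ \text{ for all }N\quad\Longrightarrow\quad\sum w_s=O(N^p\ln^{q+3/2}N)\ \text{ a.s.} \tag{2.4}$$

We shall use the quantities

$$P_s=-(\xi^s,\Delta^s),\qquad D_s=f(x^s)-f(x^{s+1})+(g^{s+1},\Delta^s),\qquad v_s=\mathrm M_s(e^{s+1},\Delta^s)^2,$$

$$h_s=e^{-a[f(x^s)-f^*]},\qquad H_s=h_s/\rho_s,\qquad \beta_s=\mathrm M_sH_{s+1}-H_s.$$

The factor $h_s$ absorbs the telescoping sum which appears in Lemma 3 of /1/. By (2.3) and convexity,

$$\begin{gathered}\|\Delta^s\|\le\min\{c_1,c_2\rho_s\},\qquad |f(x^{s+1})-f(x^s)|\le c_2\|\Delta^s\|,\\ 0\le D_s\le2c_2\|\Delta^s\|,\qquad e^{-ac_1c_2}\le h_s\le1.\end{gathered} \tag{2.5}$$

**Theorem 1.** Let (2.1)–(2.3) hold, and let

$$\sum P_s=o(N)\quad\text{a.s.} \tag{2.6}$$

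Then $\limsup_N N^{-1}\sum f(x^s)\le f^*+\bar bc_1$ a.s. If also $\rho_s=O(1/s)$ a.s., then $\limsup_s f(x^s)\le f^*+\bar bc_1$ a.s.

**Proof.** We begin with two lemmas which do not require (2.6).

**Lemma 1.** Put $\alpha_s=D_s+(b^{s+1},\Delta^s)+\delta\rho_s$. Then

$$\ln H_{s+1}-\ln H_s=a[\alpha_s+(e^{s+1},\Delta^s)], \tag{2.7}$$

and this increment is at most $C\min\{1,\rho_s\}$ in modulus. Moreover, $|H_{s+1}-H_s|\le C$ and $aH_s\alpha_s\le\beta_s\le C$. If $\delta=0$ and $b^s\equiv0$, then

$$0\le\beta_s\le C(H_sD_s+\sqrt{v_s}). \tag{2.8}$$

**Proof.** By (2.2), the increment equals $a[(\xi^{s+1},\Delta^s)+\delta\rho_s+f(x^s)-f(x^{s+1})]$. This is (2.7), and its modulus is at most $a(2c_2\|\Delta^s\|+\delta\rho_s)$. Also

$$\delta\rho_{s+1}\le e^{ac_1c_2}\,\delta\rho_se^{-a\delta\rho_s}\le e^{ac_1c_2}/a. \tag{2.9}$$

The bound on the increment follows, and hence $|H_{s+1}-H_s|\le CH_s\rho_s\le C$. Jensen's inequality gives $\beta_s\ge H_s(e^{a\alpha_s}-1)\ge aH_s\alpha_s$.

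In the last case $\alpha_s=D_s$. Since $e^z\le1+z+Cz^2$ for bounded $z$, we have $\beta_s\le CH_s(D_s+v_s)$. It remains to use $\sqrt{v_s}\le c_2\|\Delta^s\|$ and $H_s\|\Delta^s\|\le c_2$.

**Lemma 2.** Let $S\subset X$ be non-empty, closed and convex, and put $p^s=\Pi_S(x^s)$, $r_s=\|x^s-p^s\|$, $z_s=r_s^2/2$. For each integer $k\ge1$,

$$H_Nz_{N+1}^k+k\sum h_sz_s^{k-1}(g^s+b^s,x^s-p^s)\le C+\sum\beta_{s-1}z_s^k+C\sum P_s+m_N, \tag{2.10}$$

where $C$ may depend on $k$.

**Proof.** The projection satisfies $(\Delta^s+\rho_s\xi^s,x^{s+1}-y)\le0$ for $y\in X$. With $y=x^s$ this gives $\|\Delta^s\|^2\le\rho_sP_s$. With $y=p^s$ it gives

$$z_{s+1}-z_s\le(\Delta^s,x^{s+1}-p^s)\le\rho_s[P_s-(\xi^s,x^s-p^s)]. \tag{2.11}$$

Further, $(z_{s+1}-z_s)^2\le c_1^2\|\Delta^s\|^2\le c_1^2\rho_sP_s$. Taylor's formula therefore yields

$$z_{s+1}^k-z_s^k\le\rho_s[CP_s-kz_s^{k-1}(\xi^s,x^s-p^s)].$$

Multiplying by $H_s$ and using $H_s\rho_s=h_s\le1$, we get

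$$H_sz_{s+1}^k-H_{s-1}z_s^k\le(H_s-H_{s-1})z_s^k-kh_sz_s^{k-1}(\xi^s,x^s-p^s)+CP_s.$$

The first two terms on the right are bounded, and $h_s,z_s,x^s,p^s$ are $\mathcal F_{s-1}$-measurable. Write each of these terms as its $\mathrm M_{s-1}$-expectation plus a martingale difference. Summation gives (2.10).

We return to the theorem. Take $\kappa>0$, $\varepsilon=(\bar b+2\kappa)c_1$ and $S=\{x\in X:f(x)\le f^*+\varepsilon\}$. Suppose that $E=f(x^s)-f^*>\varepsilon$. The point $x^*+(\varepsilon/E)(x^s-x^*)$ lies in $S$, so $r_s\le c_1(E-\varepsilon)/E$. Hence

$$(g^s,x^s-p^s)\ge E-\varepsilon\ge\varepsilon r_s/c_1.$$

Thus $(g^s+b^s,x^s-p^s)\ge\kappa r_s\ge2\kappa z_s/c_1$ for all large $s$; for $x^s\in S$ this is trivial.

By Lemma 1 and (2.5), we can choose a non-random $k$ such that $2k\kappa h_s/c_1\ge1+\beta_{s-1}$ always. Then (2.10) and (2.6) give

$$H_Nz_{N+1}^k+\sum z_s^k=o(N)\quad\text{a.s.}$$

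By Hölder's inequality, $\sum r_s=o(N)$. If $\rho_s=O(1/s)$, then $\liminf H_N/N>0$, and so $r_s\to0$. Both assertions follow from $f(x^s)\le f^*+\varepsilon+c_2r_s$ on letting $\kappa\to0$ along a sequence.

## 3. Convergence of the algorithm with and without damping.

For $\delta=0$ we use any one of the following conditions.

1) The noise is non-degenerate: $v_s\ge\sigma^2\|\Delta^s\|^2$ for a constant $\sigma>0$. This holds if the conditional covariance matrices of the $\xi^s$ are at least $\sigma^2I$.

2) The function $f$ is strictly convex.

3) We have $f(x)=\mathrm M_\theta F(x,\theta)$, where $F$ is convex in $x$ and has a jointly measurable subgradient $g(x,\theta)$ of norm at most $c_2$. The quasigradient is $\xi^s=g(x^s,\theta^s)$, where $\theta^s$ is a copy of $\theta$ independent of $\mathcal F_{s-1}$. The mean $g(x)=\mathrm M_\theta g(x,\theta)$ is continuous on $X$.

Conditions 1) and 2) allow unsmooth $f$. Condition 3) allows degenerate noise and unsmooth $F$; it covers the multi-item stock control problem of /1/.

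**Theorem 2.** Let (2.1)–(2.3) hold, with arbitrary $a>0$ and $\rho_0>0$.

A. If $\delta>\bar bc_2$, then a.s. $0<\liminf s\rho_s\le\limsup s\rho_s<\infty$ and $\limsup f(x^s)\le f^*+\bar bc_1$.

B. If $\delta=0$, $b^s\equiv0$, and one of conditions 1)–3) holds, then

$$\frac1N\sum f(x^s)\to f^*,\qquad f(\hat x^N)\to f^*\quad\text{a.s.}$$

**Proof.** In case A we have $\alpha_s\ge(\delta-c_2\|b^{s+1}\|)\rho_s\ge c\rho_s$ for all large $s$, so that eventually $\beta_s\ge c$ by Lemma 1. Since

$$H_N=H_0+\sum\beta_{s-1}+m_N, \tag{3.1}$$

we obtain $\liminf H_N/N>0$. Lemma 1 also gives $H_N\le CN$. This proves the assertion about $\rho_s$. As $P_s\le c_2^2\rho_s$, Theorem 1 applies.

In case B it suffices to verify (2.6). Put $V_s=(\mathrm M_{s-1}v_s)^{1/2}$, so that $\mathrm M\sqrt{v_s}\le\mathrm MV_s$. The next lemma adapts the entropy estimate for the variation of a martingale in /11/.

**Lemma 3.** If $\delta=0$ and $b^s\equiv0$, then

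$$\mathrm M\sum D_s\le C\ln N,\qquad \mathrm M\sum V_s\le C\sqrt N\ln^{3/2}N.$$

**Proof.** By Lemma 1, $H_s\le C(s+1)$. Choose a non-random $K\le C\ln N$ such that $Y_s=K-\ln H_s\ge1$ for $s\le N+1$. Then $Y_0\le C\ln N$. By (2.7),

$$\bar Y_s:=\mathrm M_sY_{s+1}=Y_s-aD_s,\qquad \mathrm M_s(Y_{s+1}-\bar Y_s)^2=a^2v_s.$$

Hence $a\,\mathrm M\sum D_s\le Y_0$, which is the first estimate, and $\mathrm MY_s\le Y_0$.

The increments of $Y_s$ are bounded, so $Y_s\le T:=CN$ for $s\le N+1$. On $[1,T]$ the function $\chi(y)=y\ln(eT/y)$ is positive and increasing, with $\chi''(y)=-1/y$. For $1\le s\le N$, both $Y_{s+1}$ and $\bar Y_s$ lie in $[1,T]$ and are at most $Y_{s-1}+C\le CY_{s-1}$. Taylor's formula at $\bar Y_s$ gives

$$\mathrm M_s\chi(Y_{s+1})\le\chi(\bar Y_s)-cv_s/Y_{s-1}\le\chi(Y_s)-cv_s/Y_{s-1}.$$

Summing, we find that $\mathrm M\sum V_s^2/Y_{s-1}\le C\,\mathrm M\chi(Y_1)\le C\ln^2N$. By Cauchy's inequality,

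$$\Big(\mathrm M\sum V_s\Big)^2\le\Big(\mathrm M\sum V_s^2/Y_{s-1}\Big)\Big(\mathrm M\sum Y_{s-1}\Big)\le CN\ln^3N.$$

The lemma is proved.

By (2.4), the sums of $D_s$, $V_s$ and $\sqrt{v_s}$ are all $o(N)$ a.s. Under condition 1) we have $P_s\le c_2\sqrt{v_s}/\sigma$, and (2.6) follows.

Under condition 2), the subgradient inequality at $x^{s+1}$ gives

$$D_s\ge f(x^s)+f(x^{s+1})-2f\big((x^s+x^{s+1})/2\big).$$

For each $\eta>0$, strict convexity and compactness bound the right side below by a positive constant when $\|\Delta^s\|\ge\eta$. Thus $P_s\le c_2\eta+C_\eta D_s$, and (2.6) follows.

Under condition 3), regard $x^s,x^{s+1}$ as fixed and put

$$Z_s(\theta)=(g(x^{s+1},\theta)-g(x^s,\theta),\Delta^s),\qquad B_s=\mathrm M_\theta Z_s(\theta),\qquad W_s=\mathrm M_\theta Z_s(\theta)^2.$$

Convexity of $F$ gives $0\le Z_s(\theta)\le2c_1c_2$.

**Lemma 4.** Under condition 3), with $b^s\equiv0$,

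$$\sum P_s\le C+2\sqrt n\sum\big[V_s+(\mathrm M_{s-1}W_s)^{1/2}\big]+m_N.$$

**Proof.** Since $B_s=(g^{s+1}-g^s,\Delta^s)$, we have

$$P_s=-(e^s,\Delta^s)+B_s-D_s+f(x^s)-f(x^{s+1}). \tag{3.2}$$

Let $\Gamma$ be the covariance matrix of $g(x^s,\theta)$ and $\Gamma^+$ its pseudo-inverse. The vector $e^s$ lies a.s. in the range of $\Gamma$, and $\mathrm M_{s-1}(\Gamma^+e^s,e^s)=\operatorname{rank}\Gamma\le n$. Whatever the dependence of $\Delta^s$ on $e^s$, Cauchy's inequality gives

$$\mathrm M_{s-1}|(e^s,\Delta^s)|\le\sqrt n\,[\mathrm M_{s-1}(\Gamma\Delta^s,\Delta^s)]^{1/2}.$$

As functions of $\theta$, the products $(g(x^s,\theta),\Delta^s)$ and $(g(x^{s+1},\theta),\Delta^s)$ have variances $(\Gamma\Delta^s,\Delta^s)$ and $v_s$, and they differ by $Z_s(\theta)$. Hence $(\Gamma\Delta^s,\Delta^s)^{1/2}\le\sqrt{v_s}+\sqrt{W_s}$. By Minkowski's inequality,

$$\mathrm M_{s-1}|(e^s,\Delta^s)|\le\sqrt n\,[V_s+(\mathrm M_{s-1}W_s)^{1/2}].$$

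Also $\mathrm M_{s-1}B_s\le(\mathrm M_{s-1}W_s)^{1/2}$. The first two terms of (3.2) are bounded, $D_s\ge0$, and the values of $f$ telescope. The lemma follows by summation.

It remains to estimate $W_s$. The function $\varphi(t)=f(x^s+t\Delta^s)$ has the non-decreasing derivative $\varphi'(t)=(g(x^s+t\Delta^s),\Delta^s)$. Given $\eta>0$, uniform continuity of $g$ supplies a non-random $\tau\in(0,1]$ such that $\varphi'(t)\le\varphi'(0)+\eta$ for $t\le\tau$. Then

$$D_s=\int_0^1[\varphi'(1)-\varphi'(t)]\,dt\ge\tau(B_s-\eta). \tag{3.3}$$

Consequently $W_s\le2c_1c_2B_s\le2c_1c_2(\eta+D_s/\tau)$, and $\sum W_s=o(N)$ a.s. Since $W_s$ is bounded, $\sum\mathrm M_{s-1}W_s=\sum W_s+m_N=o(N)$. Cauchy's inequality and Lemma 4 now give (2.6). The proof of Theorem 2 is complete.

**Note.** Theorem 3 of /1/ assumes $\delta>0$ and $\delta\ge2\bar bc_2$, and bounds the limiting error of the $\rho_s$-weighted means by $\bar bc_1$. It follows from part A, since $\sum_{s=0}^\infty\rho_s=\infty$. Part A is close to the results of /2/; part B is the main advance. It uses arithmetic means, and Problem II below shows that averaging cannot be omitted there.

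## 4. Rate of convergence without damping.

We call $f$ strongly convex if there is $\mu>0$ such that $f(y)\ge f(x)+(g,y-x)+\mu\|y-x\|^2$ for all $x,y\in X$ and all subgradients $g$ at $x$. In that case $D_s\ge\mu\|\Delta^s\|^2$.

**Theorem 3.** Let (2.1)–(2.3) hold with $\delta=0$, $b^s\equiv0$ and $g^s=\nabla f(x^s)$, where

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu,\qquad x,y\in X,\quad 0<\nu\le1. \tag{4.1}$$

Assume one of the following:

(i) condition 1) holds;

(ii) $f$ is strongly convex;

(iii) condition 3) holds, and every $g(\cdot,\theta)$ satisfies (4.1).

Then, with $\gamma=\nu/(1+\nu)$,

$$\mathrm Mf(\hat x^N)-f^*\le\frac1N\,\mathrm M\sum[f(x^s)-f^*]\le C\left[\Big(\frac{\ln N}{N}\Big)^{\gamma}+\frac{\ln^{3/2}N}{\sqrt N}\right]. \tag{4.2}$$

The constant depends only on $a,\rho_0,c_1,c_2,L,\nu$ and, respectively, on $\sigma$, $\mu$ or $n$. Without the expectations, the estimate holds a.s. with a random constant and a further factor $\ln^{3/2}N$.

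**Proof.** Lemma 2 with $S=\{x^*\}$ and $k=1$, together with $0\le\beta_s\le C$, gives

$$\mathrm M\sum h_s(g^s,x^s-x^*)\le C+C\,\mathrm M\sum(\beta_s+P_s). \tag{4.3}$$

The left side is at least $c\,\mathrm M\sum[f(x^s)-f^*]$. In view of (2.4), it suffices to prove that

$$\mathrm M\sum(\beta_s+P_s)\le C\big(N^{1-\gamma}\ln^\gamma N+\sqrt N\ln^{3/2}N\big). \tag{4.4}$$

By Lemma 3 and concavity, both $\mathrm M\sum D_s^\gamma$ and $\mathrm M\sum(\mathrm M_{s-1}D_s)^\gamma$ are at most $CN^{1-\gamma}\ln^\gamma N$.

We have $D_s\le(g^{s+1}-g^s,\Delta^s)\le L\|\Delta^s\|^{1+\nu}$, so $D_s^{1-\gamma}\le C\|\Delta^s\|$. Since $H_s\|\Delta^s\|\le c_2$, inequality (2.8) yields $\beta_s\le C(D_s^\gamma+\sqrt{v_s})$. This settles the sum of the $\beta_s$.

In case (i), $P_s\le c_2\sqrt{v_s}/\sigma$. In case (ii), $P_s\le c_2\sqrt{D_s/\mu}$. Lemma 3 gives (4.4) in both cases.

In case (iii), define $D_s(\theta)$ in the same way as $D_s$, but for $F(\cdot,\theta)$ and $g(\cdot,\theta)$. Then $\mathrm M_\theta D_s(\theta)=D_s$. Apply the argument of (3.3) to $F(\cdot,\theta)$, taking

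$$\eta=Z_s(\theta)/2,\qquad \tau=\big(\eta/(Lc_1^{1+\nu})\big)^{1/\nu}\le1.$$

We obtain $Z_s(\theta)\le CD_s(\theta)^\gamma$. Since $2\gamma\le1$, Jensen's inequality gives $W_s\le CD_s^{2\gamma}$, and then $(\mathrm M_{s-1}W_s)^{1/2}\le C(\mathrm M_{s-1}D_s)^\gamma$. Lemmas 3 and 4 give (4.4), and the theorem follows.

**Corollary.** Under the hypotheses of Theorem 3 with $\nu=1$, we have $\mathrm Mf(\hat x^N)-f^*\le CN^{-1/2}\ln^{3/2}N$.

No method has a worst-case error of smaller order than $N^{-1/2}$, even for linear functions on an interval observed with bounded independent noise /9/. In cases (i) and (iii) the corollary is therefore optimal up to the logarithmic factor.

## 5. Convergence without damping in the strongly convex case.

Theorem 2 of /1/ gives convergence of the iterates for $\delta=0$ when there is no noise. It remains true in the presence of noise.

**Theorem 4.** Let (2.1)–(2.3) hold with $\delta=0$ and $b^s\equiv0$, and let $f$ be strongly convex. Then $x^s\to x^*$ a.s.

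Suppose further that $g^s=\nabla f(x^s)$, that (4.1) holds with $\nu=1$, that $x^*$ is interior to $X$, and that $\nabla f(x)=A(x-x^*)+O(\|x-x^*\|^2)$ for a matrix $A$. Then $f(\hat x^N)-f^*=O(N^{-1}\ln^6N)$ a.s.

**Proof.** Take $q=\min\{1,\mu/(ac_2^2)\}$. By (2.7) and Hoeffding's lemma,

$$\mathrm M_sH_{s+1}^{-q}\le H_s^{-q}\exp\{(-qa\mu+q^2a^2c_2^2/2)\|\Delta^s\|^2\}\le H_s^{-q}(1-c\|\Delta^s\|^2).$$

Thus $H_s^{-q}$ is a positive supermartingale, and $\sum_{s=0}^\infty H_s^{-q}\|\Delta^s\|^2<\infty$ a.s. We have $\rho_s\le1/H_s$, and (2.5) gives $\|\Delta^s\|\le CH_s^{-q}$. Hence, a.s.,

$$\sup_s\rho_s<\infty,\qquad \sum_{s=0}^\infty\|\Delta^s\|^3<\infty,\qquad P_s\to0,\qquad \rho_s/\rho_{s-1}\to1.$$

Put $y^s=x^s-x^*$, $z_s=\|y^s\|^2/2$, $d_s=z_{s+1}-z_s$ and $u_s=\max\{z_s-\varepsilon,0\}$, where $\varepsilon>0$. Let $\eta=\mu\varepsilon/(c_1c_2)$. Taylor's formula and the inequality $ud^2\le\eta u^2|d|+|d|^3/\eta$ give

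$$u_{s+1}^3-u_s^3\le3u_s^2d_s+3u_sd_s^2+|d_s|^3\le3u_s^2(d_s+\eta|d_s|)+C\|\Delta^s\|^3.$$

By (2.11) and $|d_s|\le c_1c_2\rho_s$,

$$d_s+\eta|d_s|\le\rho_{s-1}[-(\xi^s,y^s)+\mu\varepsilon+o(1)].$$

If $u_s>0$, then $(g^s,y^s)\ge2\mu\varepsilon$. For all large $s$ we therefore have

$$u_{s+1}^3-u_s^3\le\zeta_s+C\|\Delta^s\|^3,\qquad \zeta_s=-3u_s^2\rho_{s-1}(e^s,y^s). \tag{5.1}$$

It follows that the sums $\sum\zeta_s$ are a.s. bounded below. On the event $\sup\rho_s\le K$ they coincide with a martingale with bounded increments, obtained by replacing $\rho_{s-1}$ with $\min\{\rho_{s-1},K\}$. Such a martingale a.s. either converges or is unbounded both above and below /12, Theorem 4.3.1/. Since $K$ is arbitrary, the series of the $\zeta_s$ converges a.s., and by (5.1) the sequence $u_s$ converges. Theorem 2 gives $\liminf z_s=0$, so $u_s\to0$. As $\varepsilon$ is arbitrary, $x^s\to x^*$.

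For the second assertion we sum by parts, as Polyak and Juditsky do in /13/. Put $R_N=\sqrt N\ln^3N$ and $\lambda_s=1/\rho_s$. From $f(x^s)-f^*\ge\mu\|y^s\|^2$ and (4.2), (4.4), (2.4), (3.1), we have

$$\sum(\|y^s\|^2+P_s)=O(R_N),\qquad \lambda_N=O(R_N)\quad\text{a.s.}$$

The vector $\xi^s+\lambda_s\Delta^s$ has norm at most $2c_2$ and vanishes when $x^{s+1}$ is interior to $X$. Its norm is therefore at most $C\|y^{s+1}\|^2$. Consequently

$$\sum\xi^s=-\lambda_Ny^{N+1}+\lambda_0y^1+\sum(\lambda_s-\lambda_{s-1})y^s+O(R_N).$$

We have $\lambda_{s-1}\|\Delta^{s-1}\|\le c_2$, $\lambda_{s-1}\|\Delta^{s-1}\|^2\le P_{s-1}$ and $\|g^s\|\le L\|y^s\|$. Expanding the exponential in (2.2) thus gives

$$\lambda_s-\lambda_{s-1}=a\lambda_{s-1}(e^s,\Delta^{s-1})+O(\|y^s\|+P_{s-1}).$$

The first term, multiplied by $y^s$, is a bounded martingale difference. Hence $\sum\xi^s=O(R_N)$.

On the other hand, $\sum\xi^s=A\sum y^s+O(\sum\|y^s\|^2)+\sum e^s$, and $A$ is non-singular by strong convexity. Thus $\|\hat x^N-x^*\|=O(R_N/N)$. It remains to use $f(\hat x^N)-f^*\le L\|\hat x^N-x^*\|^2$.

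## 6. An algorithm for unsmooth functions.

Estimate (4.2) deteriorates as $\nu\to0$. At a kink, $D_s$ can be of order $\rho_s$, and it then acts in (2.7) like damping. We remove this term by computing the quasigradient at a random point of the last segment. This device is used in /14/ for non-convex problems and in /8/ for step selection. A random sign enforces condition 1).

**Algorithm.** Choose $x^0\in X$ and $a,\rho_0,\sigma>0$. Let $\xi^0$ be a quasigradient at $x^0$, and set $s=0$.

Step 1. Find $x^{s+1}$ and $\Delta^s$ from (2.1).

Step 2. Draw $t$ uniformly from $[0,1]$, independently of the past, and obtain a quasigradient $\tilde\xi$ at $x^s+t\Delta^s$.

Step 3. Draw an independent fair sign $\omega=\pm1$. Put $\xi^{s+1}=\tilde\xi+\sigma\omega\Delta^s/\|\Delta^s\|$, omitting the last term if $\Delta^s=0$.

Step 4. Find $\rho_{s+1}$ from (2.2) with $\delta=0$. Replace $s$ by $s+1$ and return to Step 1.

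**Theorem 5.** Let $f$ be convex with Lipschitz constant $G$ on a convex compactum $X$ of diameter at most $c_1$. Suppose that each quasigradient obtained has norm at most $G$, and that its mean, conditional on all preceding draws, is a subgradient at the chosen point. Then the Algorithm satisfies

$$\mathrm Mf(\hat x^N)-f^*\le CN^{-1/2}\ln^{3/2}N,\qquad f(\hat x^N)-f^*=O(N^{-1/2}\ln^3N)\ \text{ a.s.},$$

where $C$ depends only on $a,\rho_0,\sigma,c_1,G$.

**Proof.** Put $c_2=G+\sigma$, $b^s=0$ and $g^{s+1}=\mathrm M_s\xi^{s+1}$. Let $g_t$ be the conditional mean of $\tilde\xi$ given $\mathcal F_s$ and $t$. For almost all $t$, the product $(g_t,\Delta^s)$ is the derivative of $f(x^s+t\Delta^s)$. Hence

$$(g^{s+1},\Delta^s)=\int_0^1(g_t,\Delta^s)\,dt=f(x^{s+1})-f(x^s),$$

that is, $D_s=0$. Step 3 ensures that $v_s\ge\sigma^2\|\Delta^s\|^2$.

The vector $g^s$ need not now be a subgradient at $x^s$. However, Lemmas 1–3 and (4.3) used that property only through (2.5), which still holds. By (2.8), we have $\beta_s+P_s+\|\Delta^s\|\le C\sqrt{v_s}$. Finally,

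$$(g_t,x^{s+1}-x^*)\ge f(x^s+t\Delta^s)-f^*-G\|\Delta^s\|\ge f(x^{s+1})-f^*-2G\|\Delta^s\|.$$

Integrating over $t$ and substituting in (4.3), we obtain $\mathrm M\sum[f(x^s)-f^*]\le C+C\,\mathrm M\sum V_s$. Lemma 3 and (2.4) complete the proof.

**Note.** The theorems impose no restriction on $a$ and $\rho_0$, but our constants grow exponentially with $ac_1c_2$. The natural scales are $a\approx1/(c_1c_2)$ and $\rho_0\approx c_1/c_2$.

## 7. Examples.

The following problems are treated analytically, for scheme (2.1), (2.2).

**Problem I.** Any fixed damping can destroy the polynomial rate. Let $X=[-1,1]$, $f(x)=x^4$, $\xi^s=4(x^s)^3$, and take any $a,\delta,\rho_0>0$.

By (2.9), $\rho_s\le\bar\rho=\max\{\rho_0,e^{8a}/(a\delta)\}$. Choose $x^0\in(0,1]$ with $8\bar\rho(x^0)^2\le1$. Then $x^{s+1}=x^s(1-t_s)$, where $t_s=4\rho_s(x^s)^2\le1/2$. Since $(1-t)^{-2}\le1+6t$ on $[0,1/2]$,

$$(x^{s+1})^{-2}\le(x^s)^{-2}+24\rho_s.$$

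Part A of Theorem 2 gives $\sum\rho_s\le C\ln N$. Every convex combination $x$ of $x^0,\dots,x^N$ therefore has $f(x)-f^*\ge c/\ln^2N$. With $\delta=0$, case (iii) of Theorem 3 gives the error $O(N^{-1/2}\ln^{3/2}N)$ on the same problem.

**Problem II.** Without damping, the step need not tend to zero and the iterates need not converge. Let $X=[0,1]$, $f(x)=x$, $\delta=0$, and let the $\xi^s$ be independent and equal to $3$ or $-1$ with probability $1/2$ each. Conditions 1) and 3) hold, and $\ln H_s$ is a martingale with increments $\pm2a\Delta^s$.

On the event that it converges, $\Delta^s\to0$ and $\rho_s$ is bounded away from zero. But the pair $\xi^s=-1$, $\xi^{s+1}=3$ occurs infinitely often, and it forces $|\Delta^{s+1}|\ge\min\{1,\rho_s,3\rho_{s+1}\}$. So this event has probability zero, and the alternative quoted in Section 5 gives $\limsup\rho_s=\infty$ a.s.

Whenever $\rho_{s-1}\ge e^{3a}$, we have $\rho_s\ge1$, and then $x^{s+1}=1$ with conditional probability $1/2$. By the conditional Borel–Cantelli lemma, the method visits the worst point of $X$ infinitely often, although (4.2) holds.

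Now modify the noise. Take $x^0=0$ and $\rho_0=1$, draw $\xi^s$ as above only when $s\ge1$ and $\Delta^{s-1}=0$, and put $\xi^s=1$ otherwise. Then $H_s\equiv1$ and $\rho_s=e^{-ax^s}$. The process waits at $0$ for a time of finite mean, jumps to $1$, returns in a fixed number of iterations, and starts afresh. By the law of large numbers, $\liminf f(\hat x^N)>f^*$ a.s. Thus the sampling assumption in 3) cannot be replaced by boundedness and unbiasedness of the noise.

**Problem III.** Continuity of $g(x)$ in 3) cannot be dropped either. Let

$$X=[-1,1]^2,\qquad f(x)=\max\{|x_1|+|x_2|,\ (1+x_1)/2\},\qquad \delta=0,\quad \rho_0=1,\quad x^0=(1,0).$$

At the points $(1,0)$, $(0,-1)$, $(-1,0)$, $(0,1)$ use the exact subgradients $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$ respectively. Successive subgradients are orthogonal, so $\rho_s\equiv1$ and the method cycles through these four points. Hence $f(\hat x^N)\to f(0,0)=1/2$, while $f(-1/3,0)=1/3$. The Algorithm of Section 6 does converge on this problem, by Theorem 5.
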